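# The Cost of the Discrete-Time Model in Hierarchical Signal Temporal Logic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical signal temporal logic (STL) control plans on a discrete-time model and interpolates the plan by polynomials. The model is not unique. We ask which model is best, and how much actuator authority even the best one loses. For a controllable linear system with a fixed sampling time, we study the least factor by which a box constraint on the input must be enlarged so that the model satisfies every sampled formula that the system can satisfy. The worst case is taken over initial states and horizons, the polynomial degree is unrestricted, and predicates are enforced at the sampling instants. First, we show that some model has a finite factor if and only if the predicates involve at most as many independent outputs as there are inputs. Second, for a chain of $n$ integrators with predicates on the position, we prove that the optimal factor is $(4n/\pi)^n$ up to a polynomial in $n$. For $n=2$ we compute it exactly; it is about $2.332$, whereas the zero-order-hold factor is infinite. Third, if the formula leaves a sufficiently long initial period unconstrained, the optimal factor for the chain drops to $\frac2\pi\log n+O(1)$.

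## I. Introduction

Robots and vehicles must often meet timed objectives with limited actuation. When the objectives are written in STL [2], synthesis is commonly carried out in discrete time, where it becomes a mixed-integer linear program (MILP) [3].

Pirastehzad and Besselink [1] transfer this approach to continuous time. They plan on a linear discrete-time model with the same state and input dimensions as the system, and they execute the plan by piecewise polynomial interpolation. The model may be any solution of a certain linear equation. They observe that this solution need not be unique, and the one in their example is far from the usual discretization. Their equation does not involve the input constraint, so it does not reveal what a given choice costs. This paper defines that cost and minimizes it over all models.

### A. Related Works

Continuous-time STL planners usually fix a zero-order hold (ZOH) [4] or optimize directly over piecewise linear or spline paths [5], [6]. Neither approach leaves a model to be chosen.

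A related freedom is classical in sampled-data control. The ZOH model of an integrator chain has sampling zeros that are not asymptotically stable [7]. Generalized holds can relocate sampling zeros [8]–[10], with penalties in sensitivity, robustness and inter-sample behavior [11], [12]. These are the closest earlier results, and the qualitative part of our Theorem 1 rests on the same idea of zero assignment. To our knowledge, the least possible penalty in peak input has not been determined.

Our proofs use cardinal splines [13], [14]. Richards [15] showed that the Lebesgue constant of cardinal spline interpolation grows like $\frac2\pi\log n$. That result concerns one operator for each order, whereas our lower bounds cover all models. In this respect, Theorem 3 resembles the Kharshiladze–Lozinski theorem on minimal projections [16]. Our upper bound in Theorem 2 uses Strömberg's one-sided orthonormal splines [17]. Causal signal reconstruction [18] is also related, but it minimizes an error rather than the input needed for exact interpolation.

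### B. Contributions

We call the required enlargement of the input bound the *authority factor* of a model.

First, for every controllable system, we determine when a model with a finite factor exists. For one input and one output, we give an exact formula for the factor of each model.

Second, for a chain of $n$ integrators with position predicates, we bound the optimal factor between constant multiples of $n^{-2}(4n/\pi)^n$ and $(4n/\pi)^n$. Faster sampling does not remove this loss. For every single-input single-output system of order and relative degree $n$, the optimal factor tends to that of the chain as the sampling time tends to zero.

Third, for the chain, we show that the superexponential loss is caused by having to start immediately. In the limit of a long unconstrained initial period, the optimal factor is $\frac2\pi\log n+O(1)$, and an explicit model attains this value.

Our lower bounds hold against the original continuous-time problem and apply to the MILP of [1]. Our upper bounds concern the sampled formula, with the input constraint enforced at all times. They do not include the further cost of enforcing predicates between samples.

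Section II states the problem, and Section III treats general systems. Sections IV and V establish the two asymptotic results. Section VI solves the double integrator exactly, and Section VII concludes.

### C. Notation

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm of a function. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The rising factorial is $(\theta)_j=\theta(\theta+1)\cdots(\theta+j-1)$. In estimates for integrator chains, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

## II. Problem Statement

### A. Signal Temporal Logic Specifications

Consider the system
$$\Sigma_c:\quad \dot x_c=A_cx_c+B_cu_c,\qquad y=Cx_c,\tag{1}$$
with $x_c\in\mathbb R^n$, $u_c\in\mathbb R^m$ and $y\in\mathbb R^p$. Throughout, $(A_c,B_c)$ is controllable and $C$ has full row rank. We fix a sampling time $\tau>0$ and set $\Phi=e^{A_c\tau}$.

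A *formula* $\mathfrak S_c$ is a bounded-time STL formula with predicates $\gamma^\top y+\beta>0$ and time bounds in $\tau\mathbb Z$. As in [1], dividing its time bounds by $\tau$ gives the sampled formula $\mathfrak S_d$. If $\mathfrak S_c$ is built from predicates by $\wedge$, $\vee$ and $\operatorname F$, then any signal whose samples satisfy $\mathfrak S_d$ satisfies $\mathfrak S_c$.

A formula has *lead* $\ell$ if it has the form $\operatorname F_{[\ell\tau,\ell\tau]}\mathscr S$. Such a formula ignores the output before time $\ell\tau$. Lead zero is no restriction.

### B. Hierarchical Plans

A *model* is a system
$$\Sigma_d:\quad x_d(k+1)=A_dx_d(k)+B_du_d(k),\tag{2}$$
with $x_d\in\mathbb R^n$ and $u_d\in\mathbb R^m$.

**Definition 1.** A *plan of amplitude $a$* from $x_0$ consists of a finite trajectory $(u_d,x_d)$ of (2) with $x_d(0)=x_0$ and a solution $(u_c,x_c)$ of (1) such that, for some $N$,

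1. $(u_c,x_c)$ is a polynomial of degree at most $N$ on each closed sampling interval;
2. $(u_c,x_c)(k\tau)=(u_d,x_d)(k)$ at all sampling instants;
3. on each interval, the degree-$N$ Bernstein coefficients of $u_c$ lie in $[-a,a]^m$.

These are the interpolation and input constraints of [1] for $\mathcal U=[-a,a]^m$, and they imply $\|u_c\|_\infty\le a$. Every feasible point of the MILP in [1] is therefore a plan whose output $Cx_d$ satisfies $\mathfrak S_d$.

### C. Model Selection

**Definition 2.** Let $\kappa^\ell(\Sigma_d)\in[0,\infty]$ be the infimum of all $a$ with the following property. For every $x_0$ and every formula with lead $\ell$, if some input with $\|u_c\|_\infty\le1$ produces from $x_0$ output samples that satisfy $\mathfrak S_d$, then so does some plan of amplitude $a$ from $x_0$. The *authority factor* is $\kappa=\kappa^0$.

The numbers $\kappa^\ell$ are nonincreasing in $\ell$, and we denote their limit by $\kappa^\infty$. By linearity, the unit input bound is only a normalization.

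*Model Selection Problem:* Minimize $\kappa(\Sigma_d)$, and likewise $\kappa^\infty(\Sigma_d)$, over all models (2).

If equation (2) were dropped from Definition 1, every amplitude $a>1$ would suffice, by Lemma 1 in the appendix. The factor thus measures the loss due to the model alone.

## III. Models with a Finite Authority Factor

### A. Reduction to Waypoints

By controllability, the least peak input that reaches $\xi$ from the origin in one step defines a norm:
$$\|\xi\|_{\rm s}=\min\Big\{\|h\|_\infty\ \Big|\ \int_0^\tau e^{A_cr}B_ch(r)\,dr=\xi\Big\}.\tag{3}$$
Here $r$ is the time remaining until the next sample. We call any $h$ satisfying the equation in (3) a *hold* for $\xi$. This norm lets us remove formulas and polynomials from the problem.

**Proposition 1.** We have $\kappa^\ell(\Sigma_d)\le a$ if and only if, for every solution of (1) on $[0,\infty)$ with $\|u_c\|_\infty\le1$, there is a trajectory of (2) with $x_d(0)=x_c(0)$ such that
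$$\begin{aligned}&Cx_d(k)=Cx_c(k\tau) &&(k\ge\ell),\\ &|u_d(k)|\le a,\quad \|x_d(k+1)-\Phi x_d(k)\|_{\rm s}\le a&&(k\ge0).\end{aligned}\tag{4}$$

*Proof.* Suppose that (4) holds. Lemma 1 turns any finite part of this trajectory into a plan of any amplitude greater than $a$. Its output satisfies the same sampled formulas with lead $\ell$ as the samples of $Cx_c$.

Conversely, suppose that $\kappa^\ell\le a$. For $H>\ell$, consider
$$\bigwedge_{k=\ell}^{H}\operatorname F_{[k\tau,k\tau]}\big(|y-Cx_c(k\tau)|<1/H\big).\tag{5}$$
This formula can be written with lead $\ell$, and $x_c$ satisfies it. Hence, so does a plan of amplitude $a+1/H$. That plan obeys the inequalities in (4), with $a+1/H$ in place of $a$, for $k<H$. As $H\to\infty$, a subsequence of the input sequences converges pointwise, and its limit satisfies (4). ∎

Formula (5) has the same meaning in continuous and discrete time. Every lower bound on $\kappa^\ell$ is therefore witnessed by continuous-time STL problems that are solvable with a unit input bound.

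### B. Discretization by Observer Design

We construct a model that follows a given output sequence. Choose $K\in\mathbb R^{n\times p}$ with $CK=I$, and put $F=\Phi(I-KC)$. Given a solution of (1), set $x_d(0)=x_c(0)$ and
$$e_k=x_c((k+1)\tau)-\Phi x_d(k),\qquad x_d(k+1)=\Phi x_d(k)+KCe_k.$$
Then $x_c((k+1)\tau)-x_d(k+1)=(I-KC)e_k$, so the outputs agree. With $\xi_k=x_c((k+1)\tau)-\Phi x_c(k\tau)$, we have $e_0=\xi_0$ and $e_{k+1}=Fe_k+\xi_{k+1}$. Consequently,
$$Ce_k=\sum_{j=0}^kCF^j\xi_{k-j}.\tag{6}$$
As $u_c$ ranges over the unit ball, the vectors $\xi_k$ range independently over the unit ball of $\|\cdot\|_{\rm s}$. We arrive at the following result.

**Theorem 1.**

1. If $A_d\ne\Phi$, then $\kappa^\ell(\Sigma_d)=\infty$ for every $\ell$.
2. A model with $\kappa(\Sigma_d)<\infty$ exists if and only if $p\le m$.
3. Let $m=p=1$, $A_d=\Phi$ and $B_d=b$. If $Cb=0$, then $\kappa(\Sigma_d)=\infty$. Otherwise, with $K=b/(Cb)$,
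$$\kappa(\Sigma_d)=\max\{1,\|b\|_{\rm s}\}\,g(b),\qquad g(b)=\frac1{|Cb|}\sum_{j\ge0}\int_0^\tau|CF^je^{A_cr}B_c|\,dr.\tag{7}$$

*Proof.* For the first statement, (4) at $k=0$ bounds $(A_d-\Phi)x_0$ uniformly in $x_0$. This forces $A_d=\Phi$.

From $x_0=0$, the attainable values of $y(\tau)$ fill a neighborhood of zero. A finite $\kappa$ therefore requires $CB_d$ to have rank $p$. This gives the necessity in the second statement and the case $Cb=0$ in the third.

Now let $p\le m$. By (6), the model $A_d=\Phi$, $B_d=[K\ \ 0]$ has a finite factor if $CF^j=0$ for all large $j$. Since $F=\Phi$ on the unobservable subspace of $(C,\Phi)$, we may pass to the quotient and assume observability. Choose coordinates with $C=[I\ \ 0]$, so that $K=[I\ \ K_2^\top]^\top$. The matrix $(I-KC)\Phi$ is block triangular with diagonal blocks $0$ and $\Phi_{22}-K_2\Phi_{12}$. The pair $(\Phi_{12},\Phi_{22})$ is observable, so pole placement makes this matrix, and hence $F$, nilpotent.

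In the third statement, matching the outputs forces $u_d(k)=Ce_k/(Cb)$. By (6), the supremum of $|u_d(k)|$ over $k$ and $u_c$ is $g(b)$. Proposition 1 gives (7). ∎

The product $\|b\|_{\rm s}g(b)$ does not change when $b$ is scaled, and it equals the factor once $\|b\|_{\rm s}\ge1$. For one input and one output, model selection thus amounts to minimizing this product over the direction of $b$.

## IV. Optimal Discretization of Integrator Chains

We now consider $y^{(n)}=u_c$ with state $(y,\dot y,\dots,y^{(n-1)})$ and $n\ge2$, and we write $d=n-1$. Rescaling time and state shows that the optimal factors do not depend on $\tau$, so we take $\tau=1$. We denote the infima of $\kappa$ and $\kappa^\infty$ over all models by $\kappa_n$ and $\kappa_n^\infty$. By Theorem 1 and Proposition 1, it suffices to consider $A_d=\Phi$ and $B_d=b$ with $\|b\|_{\rm s}\ge1$.

### A. Spline Representation

Define a linear functional $\lambda$ on polynomials of degree at most $d$ by $\lambda(r^{n-j}/(n-j)!)=b_j$ for $j=1,\dots,n$. A function $h$ is a hold for $b$ exactly when $\lambda(q)=\int_0^1qh$ for all such polynomials $q$.

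Let $M$ be the cardinal B-spline of order $n$, supported on $[0,n]$. Thus
$$\hat M(\omega)=\Big(\frac{1-e^{-i\omega}}{i\omega}\Big)^n,\qquad |\hat M|=|S|^n,\qquad S(\omega)=\frac{\sin(\omega/2)}{\omega/2}.$$
The pieces $M(j+r)$, with $r\in[0,1]$ and $j=0,\dots,d$, form a basis of the polynomials of degree at most $d$ and sum to one [13]. Hence, $b$ corresponds bijectively to the real polynomial
$$P(z)=\sum_{j=0}^dc_jz^j,\qquad c_j=\lambda\big(M(j+\cdot)\big).\tag{8}$$
Note that $c_0=b_1=Cb$ and $P(1)=b_n$.

The system and the model have the same free response, so we may take $x_0=0$ and extend the inputs by zero to negative times. The $n$-th backward difference of the impulse response $t_+^d/d!$ is $M$. The model is realized by the input $u_c(k+1-r)=u_d(k)h(r)$, where $h$ is a hold for $b$. Taking $n$-th differences, the two output sequences therefore agree if and only if
$$\sum_{j=0}^dc_ju_d(k-j)=\int M(t)\,u_c(k+1-t)\,dt\quad\text{for all }k.\tag{9}$$

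If $P$ has no zero on the unit circle, we expand $1/P(z)=\sum_{j\in\mathbb Z}\alpha_jz^j$ there. We then define the exponentially decaying spline
$$L(t)=\sum_j\alpha_jM(t-j),\qquad \hat L(\omega)=\hat M(\omega)/P(e^{-i\omega}).\tag{10}$$

**Proposition 2.** The factor $\kappa(\Sigma_d)$ is finite if and only if $P$ has no zero in $|z|\le1$. The factor $\kappa^\infty(\Sigma_d)$ is finite if and only if $P$ has no zero on $|z|=1$. Each factor, when finite, equals $\|b\|_{\rm s}\|L\|_1$.

*Proof.* For $\kappa$, we may assume $c_0\neq0$ by Theorem 1. Solving (9) forward in time shows that $g(b)$ is the $L^1$ norm of the spline in (10), formed with the Taylor coefficients of $1/P$ at zero. The pieces of $M$ are linearly independent, so this norm is finite exactly when those coefficients are absolutely summable. That happens exactly when $P$ has no zero in the closed disc, and the Taylor and Laurent expansions then coincide.

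Next, suppose that $\kappa^\ell\le a$, and let $u_c$ be defined on $\mathbb R$ with $\|u_c\|_\infty\le1$. Apply Proposition 1 to $u_c(\cdot-k_0)$ on $[0,\infty)$, shift back, and let $k_0\to\infty$ along a subsequence. We obtain a solution of (9) on $\mathbb Z$ that is bounded by $a/\|b\|_{\rm s}$.

If $P(e^{-i\omega})=0$ with $|\omega|\le\pi$, then the inputs $\cos\omega t$ and $\sin\omega t$ yield a bounded complex solution with right-hand side $\hat M(\omega)e^{i\omega(k+1)}$. Multiply by $e^{-i\omega k}$ and sum over $k=1,\dots,H$. The left-hand side stays bounded, while the right-hand side grows linearly in $H$. Hence, $P$ has no zero on the circle.

Convolving (9) with $\alpha$ now shows that its only bounded solution is
$$v(k)=\int L(t)\,u_c(k+1-t)\,dt.\tag{11}$$
It follows that $a\ge\|b\|_{\rm s}\|L\|_1$.

Conversely, let $P$ have no zero on the circle, and let $u_c$ vanish for $t<0$. The sequence (11) is bounded by $\|L\|_1$, and it decays exponentially as $k\to-\infty$, uniformly over $\|u_c\|_\infty\le1$. Therefore,
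$$\tilde x(k)=\sum_{j<k}\Phi^{k-1-j}b\,v(j)$$
is a trajectory of the model, and $\tilde x(0)$ lies in a fixed bounded set. The difference $C\tilde x(k)-y(k)$ has vanishing $n$-th differences and tends to zero at $-\infty$. It is thus identically zero.

It remains to correct the initial state. The matrix $\Phi$ is similar to a single Jordan block, and $b_n=P(1)\ne0$, so $(\Phi,b)$ is controllable. Consider the states that can be steered to zero in $\ell$ steps with inputs bounded by $\varepsilon$. They form a convex set with support function $\varepsilon\sum_{j=1}^\ell|\zeta^\top\Phi^{-j}b|$. For $\zeta\ne0$, the summand is the modulus of a nonzero polynomial in $j$. These sets therefore increase to $\mathbb R^n$, and one of them contains all the states $-\tilde x(0)$. Adding the corresponding input to $v$ gives $\kappa^\ell\le\|b\|_{\rm s}(\|L\|_1+\varepsilon)$. ∎

For the ZOH model, $c_j=\int_j^{j+1}M=c_{d-j}$, which recovers the reciprocal sampling zeros of [7]. This model has $\kappa=\infty$ for all $n\ge2$. For even $n$, we have $P(-1)=0$, so also $\kappa^\infty=\infty$.

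### B. The Optimal Factor

Moving the zeros of $P$ out of the disc makes the factor finite. Our main result shows how large it must remain.

**Theorem 2.** For the chain of $n$ integrators with position output,
$$n^{-2}\Big(\frac{4n}\pi\Big)^n\ \lesssim\ \kappa_n\ \lesssim\ \Big(\frac{4n}\pi\Big)^n.$$
The upper bound is attained by the model for which $P$, up to scaling, has no zero in the closed unit disc and satisfies
$$|P(e^{-i\omega})|^2=\Omega(\omega):=\sum_{l\in\mathbb Z}S(\omega+2\pi l)^{2n}.\tag{12}$$

*Proof.* Testing a hold against $r^d/d!$ gives
$$\|b\|_{\rm s}\ge n!\,|c_0|.\tag{13}$$
The first term of $g(b)$ is $1/(n!|c_0|)$, so $1\le\kappa_n<\infty$. We may thus assume that $n$ is large. We will use
$$\frac1{2\pi}\int_{-\pi}^\pi\log S=1-\log\pi,\qquad 4^dd!\Big(\frac e\pi\Big)^n\asymp n^{-1/2}\Big(\frac{4n}\pi\Big)^n.\tag{14}$$

We begin with the lower bound. By Proposition 2, we can write $P(z)=c_0\prod_{j=1}^d(1-w_jz)$ with $|w_j|<1$. The number $\sigma=\sum_j(1-w_j)$ is real and positive.

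Suppose first that $\sigma<d/32$. Since $|1-w_j|^2\le2\operatorname{Re}(1-w_j)$, the inequality of arithmetic and geometric means gives
$$|P(1)|\le|c_0|(2\sigma/d)^{d/2}\le4^{-d}|c_0|.$$
As $\|L\|_1\ge|\hat L(0)|=1/|P(1)|$, it follows from (13) that $\kappa\ge4^dn!\ge\frac14(4n/\pi)^n$.

Suppose next that $\sigma\ge d/32$. Lemma 2 in the appendix gives $\|b\|_{\rm s}\gtrsim d^{-3/2}4^dd!\,|c_0|$. The mean of $\log|P|$ over the unit circle is $\log|c_0|$, so
$$\|L\|_1\ge\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log|\hat L|\Big)=\frac{(e/\pi)^n}{|c_0|}.$$
Multiplying these estimates and using (14) proves the lower bound.

We turn to the upper bound. The Fourier coefficients of $\Omega$ are $\int M(t)M(t+j)\,dt$. Hence, $\Omega$ is a positive even trigonometric polynomial of degree $d$. The Fejér–Riesz theorem provides a real $P$ as in (12), with $c_0>0$.

For $|\omega|\le\pi$, we have $|S(\omega+2\pi l)|\le S(\omega)$, $S(\omega)\ge2/\pi$ and $\sum_lS(\omega+2\pi l)^2=1$. Moreover, $\sum_l|SS'|(\omega+2\pi l)$ is bounded. On this interval, therefore,
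$$S^{2n}\le\Omega\le\tfrac{\pi^2}4S^{2n},\qquad|\Omega'|\lesssim n\,\Omega.$$
Averaging $\log\Omega$ gives $c_0\le\frac\pi2(e/\pi)^n$. Lemma 2 then yields $\|b\|_{\rm s}\lesssim4^dd!(e/\pi)^n$. By (14), it remains to prove that $\|L\|_1\lesssim\sqrt n$.

Equation (12) says that $\sum_l|\hat L(\omega+2\pi l)|^2=1$, so $\|L\|_2=1$. With $\psi(\omega)=\log P(e^{-i\omega})$, we have
$$\hat L'=\hat M'/P(e^{-i\omega})-\hat L\psi'.$$
Since $|P(e^{-i\omega})|\ge\frac2\pi|S(\omega)|^{n-1}$ on $\mathbb R$, the first term is bounded in modulus by $\frac{\pi n}2\big|\frac{d}{d\omega}\frac{1-e^{-i\omega}}{i\omega}\big|$. Its $L^2$ norm is thus $O(n)$.

By periodization, the second term has norm $\|\psi'\|_{L^2(-\pi,\pi)}$. The function $\psi'$ contains only strictly negative frequencies, so this norm is $\sqrt2$ times that of $\operatorname{Re}\psi'=\Omega'/(2\Omega)$. It is also $O(n)$.

We conclude that $\|tL\|_2\lesssim n$. The Cauchy–Schwarz inequality on $|t|\le n$ and on $|t|>n$ gives
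$$\|L\|_1\le\sqrt{2n}\,\|L\|_2+\sqrt{2/n}\,\|tL\|_2\lesssim\sqrt n.\qquad∎$$

### C. Fast Sampling

The constant $\kappa_n$ also governs systems other than the chain.

**Proposition 3.** Let $m=p=1$, and let (1) have relative degree $n$. As $\tau\to0$, the infimum of $\kappa(\Sigma_d)$ over all models tends to $\kappa_n$.

*Proof.* Scale $y$ so that $CA_c^{n-1}B_c=1$. In the time $t/\tau$ and the coordinates $\tau^{j-1-n}y^{(j-1)}$, the sampling time is one and the system matrices tend to those of the chain.

Regard $\|b\|_{\rm s}g(b)$ as a function of $\tau\ge0$ and of $b$ on the unit sphere, with value $\infty$ when $Cb=0$. By (7), it is lower semicontinuous, and it is continuous wherever $F$ is Schur stable. Compactness of the sphere shows that the lower limit of its infimum is at least $\kappa_n$.

At $\tau=0$, the matrix determinant lemma gives
$$\det(I-zF)=\frac{(1-z)^n}{Cb}\sum_{j\ge0}C\Phi^jb\,z^j=\frac{P(z)}{c_0}.$$
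By Proposition 2, $F$ is Schur stable at every $b$ with a finite value. The upper limit is therefore at most $\kappa_n$. ∎

## V. Planning with a Lead Time

With a lead time, Proposition 2 allows $P$ to have zeros on both sides of the unit circle. This changes the answer from superexponential to logarithmic.

We first express $\hat L$ in terms of a hold $h$ with $\|h\|_\infty\le1$. Let $\chi(\omega)=\int_0^1h(r)e^{i\omega r}dr$. Then $|\chi|\le1$ and $|\chi'|\le1$. Since $\int_0^1|\cos(\pi r-\varphi)|\,dr=2/\pi$ for every $\varphi$, we also have $|\chi(\pi)|\le2/\pi$.

Poisson summation in (8) gives $P(e^{-i\omega})=\sum_l\hat M(\omega+2\pi l)\chi(\omega+2\pi l)$. For $|\omega|\le\pi$ and $l\ne0$, put
$$\rho_l=\frac\omega{\omega+2\pi l},\qquad D(\omega)=\chi(\omega)+\sum_{l\ne0}\rho_l^n\chi(\omega+2\pi l).$$
Then $P(e^{-i\omega})=\hat M(\omega)D(\omega)$. Whenever $L$ is defined, we obtain
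$$\hat L(\omega)=\frac1{D(\omega)},\qquad\hat L(\omega+2\pi l)=\rho_l^n\hat L(\omega),\qquad|\rho_l|\le\frac{|\omega|}{\pi(2|l|-1)}.\tag{15}$$
For large $n$, the function $\hat L$ therefore falls from about $1/\chi(\pi)$ to almost zero across $\omega=\pi$. The height of this drop determines the optimal constant.

**Theorem 3.** For the chain of $n$ integrators with position output,
$$\kappa_n^\infty=\frac2\pi\log n+O(1).$$
For large $n$, this value is attained, up to $O(1)$, by the model generated by the hold that equals $1$ on $[0,\frac34]$ and $-1$ on $(\frac34,1]$.

*Proof.* Since $0\le\kappa_n^\infty\le\kappa_n<\infty$, we may assume that $n$ is large.

We begin with the upper bound. For the stated hold,
$$\chi(\omega)=\frac{2e^{3i\omega/4}-1-e^{i\omega}}{i\omega},\qquad\chi(0)=\tfrac12,\qquad\chi(\pm\pi)=\tfrac2\pi e^{\pm i\pi/4}.$$
A zero of the numerator requires $|1+e^{i\omega}|=2$, so $\chi$ has no zero in $[-\pi,\pi]$. On $[0,\pi]$,
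$$D(\omega)=\chi(\omega)\Big(1+\rho_{-1}^n\frac{\chi(\omega-2\pi)}{\chi(\omega)}\Big)+O(3^{-n}).$$
The quotient equals $-i$ at $\pi$, and $\rho_{-1}^n\in[-1,1]$. The bracket thus has real part at least $\frac12$ on a fixed neighborhood of $\pi$. Outside that neighborhood, it tends uniformly to one. By conjugate symmetry, $|D|\gtrsim1$ on $[-\pi,\pi]$, so $L$ is defined.

Write $\varrho=|\omega|/\pi$. By (15), on $[-\pi,\pi]$ we have
$$\hat L-1/\chi=O(\varrho^n),\qquad \hat L'=O(1+n\varrho^{n-1}).$$
At $\omega+2\pi l$ with $l\neq0$, we have $\hat L=O(\varrho^n/l^2)$ and $\hat L'=O(n\varrho^{n-1}/l^2)$. Let $f$ have Fourier transform $1/\chi$ on $[-\pi,\pi]$ and zero elsewhere. Plancherel's theorem gives $\|L-f\|_2\lesssim n^{-1/2}$ and $\|tL\|_2\lesssim n^{1/2}$. By the Cauchy–Schwarz inequality,
$$\|L\|_1=\int_{-n}^n|f|+O(1).$$
The function $f$ is bounded, and two integrations by parts give $f(t)=\sin(\pi t-\pi/4)/(2t)+O(t^{-2})$. Hence, $\|L\|_1=\frac2\pi\log n+O(1)$. This hold has $\|b\|_{\rm s}\le1$, and $\|b\|_{\rm s}\|L\|_1$ is invariant under scaling, so Proposition 2 gives the upper bound.

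For the lower bound, take any model with finite $\kappa^\infty$. Normalize $\|b\|_{\rm s}=1$ and choose a hold with $\|h\|_\infty=1$. Put $J=\|L\|_1$ and $\eta=|\chi(\pi)|$. We may assume that $J\le\log n$. From (15),
$$|D(\pi-\delta)-\chi(\pi)|\le\delta+3e^{-n\delta/\pi}\qquad(0\le\delta\le\pi).\tag{16}$$
Since $|D|\ge1/J$, the choice $\delta=n^{-1/2}$ shows that $\pi/2\le1/\eta\le2\log n$.

Set $\delta_0=\frac\pi n\log\frac{12}\eta$ and $\delta_1=\frac\eta4$, so that $J\delta_0/\delta_1=o(1)$. On $[\delta_0,\delta_1]$, the right-hand side of (16) is at most $\eta/2$. As $L$ is real, (15) also gives $|\hat L(\pi+\delta)|\le e^{-n\delta/\pi}|\hat L(\pi-\delta)|$. On this interval, therefore,
$$\chi(\pi)\big(\hat L(\pi-\delta)-\hat L(\pi+\delta)\big)=1+O\Big(\frac{\delta+e^{-n\delta/\pi}}\eta\Big).\tag{17}$$

We integrate against the weight $w(\delta)=\mathbf 1_{\delta>\delta_0}/\delta-1/\delta_1$, and define
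$$I(\nu)=\int_0^{\delta_1}w(\delta)\big(\hat L(\nu-\delta)-\hat L(\nu+\delta)\big)\,d\delta.$$
The range $(0,\delta_0)$ contributes $o(1)$, and the error term in (17) integrates to $O(1)$. Thus
$$\eta|I(\pi)|\ge\log(\delta_1/\delta_0)-O(1)\ge\log n-2\log(1/\eta)-O(1).\tag{18}$$
Moreover, (15) gives $|\hat L(\omega)|\le J(\pi/|\omega|)^n$ for $|\omega|\ge\pi$. Since $\int_0^{\delta_1}|w|=O(\log n)$, we have $\sum_{j\ge3}|I(j\pi)|=o(1)$.

In the time domain, $I(\nu)=2i\int L(t)W(t)e^{-i\nu t}dt$, where $W$ is the odd function
$$W(t)=\int_0^{\delta_1}w(\delta)\sin(\delta t)\,d\delta=\int_0^{\delta_1t}\frac{1-\cos x}{x^2}\,dx-\int_0^{\delta_0t}\frac{\sin x}x\,dx.$$
For $t\ge0$, the first integral on the right increases from $0$ to $\pi/2$, and the second lies in $[0,1.86]$. If the second exceeds $\pi/2$, then $\delta_1t>1$ and the first exceeds $0.48$. Hence, $|W|\le\pi/2$.

We now test $L$ against $W(t)\operatorname{sign}\cos(\pi t+\varphi)$. The Fourier series of the square wave converges boundedly and has coefficients $\pm4/(\pi j)$ for odd $j$. Choosing $\varphi$ to maximize the contribution of the first harmonic, we find
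$$\frac\pi2J\ge\frac2\pi|I(\pi)|-o(1).$$
Together with (18), this yields
$$J\ge\frac4{\pi^2\eta}\big(\log n-2\log(1/\eta)-O(1)\big)-o(1).$$
For large $n$, the right-hand side increases with $1/\eta$ on $[\pi/2,2\log n]$. Its value at $1/\eta=\pi/2$ is $\frac2\pi\log n-O(1)$. ∎

The lead time needed to come within a given distance of $\kappa_n^\infty$ depends on $n$, but not on the formula, its horizon or the initial state. We do not estimate it here.

## VI. Numerical Example

We revisit the double integrator of [1], now with predicates on the position only. With predicates on both position and velocity, Theorem 1 shows that every model has an infinite factor. The particular model in [1] has $A_d\ne\Phi$, so its factor is infinite in either case.

Take $\tau=1$ and $b=(1,\beta)^\top$. Then $CF^je^{A_cr}B_c=(1-\beta)^{j-1}(1-\beta r)$ for $j\ge1$. The sum in (7) is finite exactly for $0<\beta<2$, and
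$$g(b)=\frac1\beta\quad(\beta\le1),\qquad g(b)=\frac1{\beta(2-\beta)}\quad(\beta\ge1).$$
Holds of the form $a\operatorname{sign}(r-r_0)$ are minimal in (3), as one sees by testing against $r-r_0$. Solving for $a$ and $r_0$ gives
$$\|b\|_{\rm s}=2-\beta+\sqrt{(2-\beta)^2+\beta^2}.$$

The product $\|b\|_{\rm s}g(b)$ decreases on $(0,1]$. On $[1,2)$, we substitute $\beta/(2-\beta)=2s/(1-s^2)$ and obtain
$$\kappa_2=\min_{\sqrt2-1\le s<1}\Big(\frac1{2s}+\frac1{1-s^2}\Big)\approx2.332.$$
The minimizer $s\approx0.5136$ solves $4s^3=(1-s^2)^2$. Normalizing $\|b\|_{\rm s}=1$ and restoring $\tau$, the optimal model is
$$A_d=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad B_d\approx\begin{bmatrix}0.4409\,\tau^2\\0.5136\,\tau\end{bmatrix}.$$
Its hold accelerates during the first $76\%$ of each interval and brakes during the rest.

As in [1], let $\tau=0.2$, let the robot start at rest at position $1$, and limit the input to $200$. We ask the robot to alternate between positions $2$ and $1$ at the next ten sampling instants, with a vanishingly small tolerance. The system can do so with amplitude $100$, by reversing the input halfway through each interval. For the two models, we solve (9).

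- The ZOH model requires $|u_d(k)|=100(k+\frac12)$, which reaches $950$. No polynomial interpolation of this model meets the input limit.
- The optimal model requires $|u_d(k)|<136$, however long the task is continued. A plan within the limit therefore exists.

## VII. Conclusion

We quantified the input authority that hierarchical STL control loses by planning on a linear time-invariant model with the dimensions of the system. For sampled formulas, this loss can be bounded uniformly exactly when the predicates involve no more independent outputs than there are inputs. For $n$ integrators with position predicates, the least loss is $(4n/\pi)^n$ up to a polynomial factor, and it falls to $\frac2\pi\log n+O(1)$ with a long lead time. Tight waypoint tasks on high-order systems therefore call for a lead time or for a richer class of models.

The exact power of $n$ in Theorem 2, and the dependence of the optimal factor on a finite lead time, remain open.

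## Appendix

The first lemma combines standard facts on Brunovský coordinates and degree elevation.

**Lemma 1.** Let $\max\{|v|,|v'|,\|x'-\Phi x\|_{\rm s}\}<a$. For all large $N$, there is a polynomial solution of (1) on $[0,\tau]$, of degree at most $N$, with end values $(v,x)$ and $(v',x')$, whose input has all degree-$N$ Bernstein coefficients in $[-a,a]^m$.

*Proof.* In Brunovský coordinates, the system consists of integrator chains and possibly unused inputs. Hermite interpolation thus shows that the linear map from polynomial solutions to their end values is onto. Fix a linear right inverse.

Take an input of peak less than $a$ that steers $x$ to $x'$. Approximate it in $L^1$ by continuous inputs with end values $v,v'$ and peaks at most some fixed $a_1<a$. Choose $K_c$ such that $A_c+B_cK_c$ is nilpotent. Approximating $u_c-K_cx_c$ uniformly by a polynomial, and applying that polynomial to the closed loop, gives a uniformly close polynomial solution. Correcting the small error in its end values with the right inverse yields a polynomial solution with the required end values and $\|u_c\|_\infty<a$.

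Finally, the $k$-th degree-$N$ Bernstein coefficient of $(t/\tau)^j$ is $\binom kj/\binom Nj$. Its difference from $(k/N)^j$ tends to zero uniformly in $k$. The coefficients of $u_c$ therefore lie in $[-a,a]^m$ for large $N$. ∎

The second lemma shows that the peak of a hold with stable sampling zeros is essentially determined by $c_0$.

**Lemma 2.** In the setting of Section IV, with any scaling of $b$, let $P(z)=c_0\prod_{j=1}^d(1-w_jz)$ with $c_0\neq0$ and $|w_j|<1$. Put $\sigma=\sum_j(1-w_j)$. For all sufficiently large $d$,
$$\|b\|_{\rm s}\lesssim4^dd!\,|c_0|.$$
If in addition $\sigma\ge d/32$, then $\|b\|_{\rm s}\gtrsim d^{-3/2}4^dd!\,|c_0|$.

*Proof.* Let $V_k(r)=U_k(2r-1)$, where $U_k$ is the Chebyshev polynomial of the second kind. These polynomials are orthonormal on $[0,1]$ for the weight $\frac8\pi\sqrt{r(1-r)}$. They satisfy $\int_0^1|V_k|=1$ and $2\sqrt{r(1-r)}\,|V_k(r)|\le1$. The function $\frac8\pi\sqrt{r(1-r)}\sum_{k\le d}\lambda(V_k)V_k(r)$ is a hold for $b$. Consequently,
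$$\max_{k\le d}|\lambda(V_k)|\le\|b\|_{\rm s}\le\frac4\pi\sum_{k=0}^d|\lambda(V_k)|.\tag{19}$$

We estimate these numbers through the polynomial $Q(\theta)=\lambda((r-\theta)^d)/(d!\,c_0)$. On $[0,1]$, Marsden's identity [14] reads
$$(r-\theta)^d=\sum_{j=0}^d(-1)^j(\theta)_j(1-\theta)_{d-j}M(j+r).$$
Writing $E_j$ for the $j$-th elementary symmetric function of $w_1,\dots,w_d$, we obtain
$$Q(\theta)=\frac1{d!}\sum_{j=0}^dE_j\,(\theta)_j(1-\theta)_{d-j}.\tag{20}$$

Put $\Lambda=2e\sum_{j=1}^d1/j=O(\log d)$. Since $|E_j|\le\binom dj$, Vandermonde's identity gives, for complex $\theta$,
$$|Q(\theta)|\le\frac{(|\theta|+|1-\theta|)_d}{d!}\le\exp\Big(\frac\Lambda e\,\big|\theta-\tfrac12\big|\Big).$$
Let $Q_j=Q^{(j)}(\frac12)$. Then $|Q_0|\le1$, and Cauchy's estimate with radius $ej/\Lambda$ gives $|Q_j|\le\Lambda^j$.

By definition, $\lambda((r-\frac12)^{d-j})=(-1)^j(d-j)!\,c_0Q_j$. We insert this into
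$$V_k(r)=\sum_{j\le k/2}(-1)^j\binom{k-j}j\big(4(r-\tfrac12)\big)^{k-2j}$$
to find
$$\lambda(V_k)=\pm4^kk!\,c_0\sum_{j\le k/2}\frac{(-1)^j(k-j)!}{16^jj!\,k!}\,Q_{d-k+2j}.$$
As $(k-j)!/k!\le(2/k)^j$ for $1\le j\le k/2$, it follows that
$$\lambda(V_k)=\pm4^kk!\,c_0(Q_{d-k}+\varepsilon_k),\qquad|\varepsilon_k|\le\Lambda^{d-k}\big(e^{\Lambda^2/(8\max\{k,1\})}-1\big).\tag{21}$$

For the upper bound, we use $k!\le d!(e/d)^{d-k}$ in (19) and (21). This gives
$$\frac{\|b\|_{\rm s}}{4^dd!\,|c_0|}\lesssim\sum_{k=0}^d\Big(\frac{e\Lambda}{4d}\Big)^{d-k}e^{\Lambda^2/(8\max\{k,1\})}.$$
The terms with $k\ge d/2$ are dominated by a convergent geometric series. The others sum to at most $d(e\Lambda/(4d))^{d/2}e^{\Lambda^2/8}=o(1)$.

For the lower bound, note that $\varepsilon_d$ and $\varepsilon_{d-1}$ are $O(\Lambda^3/d)$. By (19) and (21), it suffices to prove that
$$|Q_0|+|Q_1|\gtrsim d^{-1/2}.\tag{22}$$
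For $0<\theta<1$, the beta integral turns (20) into
$$Q(\theta)=\frac{\sin\pi\theta}\pi\int_0^1s^{\theta-1}(1-s)^{-\theta}R(s)\,ds,\qquad R(s)=\prod_{j=1}^d(1-s+sw_j).$$
Evaluating this formula and its derivative at $\theta=\frac12$ gives
$$Q_0\log d-Q_1=\int_0^1R(s)\log\frac{d(1-s)}s\,\frac{ds}{\pi\sqrt{s(1-s)}}.$$

The polynomial $R$ is real, has $R(0)=1$, and has no zero in $[0,\frac12]$. On that interval, $R(s)\ge(1-2s)^d$ and the logarithm is at least $\log d$. Its contribution is therefore $\gtrsim d^{-1/2}\log d$.

On $[\frac12,1]$, the inequality $|1-s+sw_j|^2\le1-2s(1-s)\operatorname{Re}(1-w_j)$ yields
$$|R(s)|\le e^{-s(1-s)\sigma}\le e^{-(1-s)d/64}.$$
The substitution $x=d(1-s)$ shows that this interval contributes $O(d^{-1/2})$. Hence, $Q_0\log d-Q_1\gtrsim d^{-1/2}\log d$ for large $d$, which implies (22). ∎
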